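# Counting Non-Ground Abductive Answers: A Trichotomy for Denials with Order Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An answer of the CIFF proof procedure carries a conjunction of constraints and may stand for many ground solutions. We ask how many such answers are needed to describe all the solutions of a query. We settle the question for frameworks consisting of function-free denials over abducible atoms and comparisons between rational numbers. For each such framework, the number of answers needed by the worst query with $n$ abducible atoms is bounded, or $2^{\Theta(n)}$, or $2^{\Theta(n\log n)}$, and it is decidable which case holds. The lower bounds apply to any procedure that returns conjunctions of comparisons, even with auxiliary variables. For irredundant denials without comparisons or constants, the last case occurs exactly when some denial contains a cycle. Finally, we give a single denial and a family of queries for which $2^{O(n)}$ answers suffice, while every exhaustive CIFF derivation produces $2^{\Omega(n\log n)}$.

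## 1 Introduction

In *Abductive Logic Programming* (ALP), a query is explained by assuming some atoms, the abducibles, subject to integrity constraints. Procedures such as IFF (Fung and Kowalski 1997) and SLDNFA (Denecker and De Schreye 1998) leave the arguments of these atoms unknown, and return equalities and disequalities that the arguments must satisfy. The $\mathcal A$-System (Kakas et al. 2001) and CIFF (Mancarella et al. 2009) may return numerical constraints as well.

Non-ground answers are one of the main advantages that Mancarella et al. claim for CIFF over answer set solvers. A plan can leave the times of its actions open, and in their N-queens example one answer describes every placement of the queens. This raises a question which, as far as we know, has not been studied: *given the integrity constraints, how many non-ground answers does it take to describe all the solutions of a query?*

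Similar constraints can behave very differently. Consider

$$a(X)\wedge b(Y)\wedge X<Y\ \to\ \mathit{false}\tag{1}$$
$$a(X)\wedge b(Y)\wedge c(Z)\wedge X<Y\wedge Y<Z\ \to\ \mathit{false}\tag{2}$$
$$d(X,Z)\wedge b(Y)\wedge X<Y\wedge Y<Z\ \to\ \mathit{false}\tag{3}$$

and a query made of $n$ abducible atoms with unknown rational arguments. Under (1), a single answer suffices: no $b$ comes after an $a$. Under (2), $2^n$ answers suffice: each $b$ either follows no $a$ or precedes no $c$. Under (3), which says that no event falls inside a protected interval, some queries need $2^{\Omega(n\log n)}$ answers.

Here we prove that these are the only three behaviours, for every finite set of function-free denials built from abducible atoms and the predicates $<,\le,>,\ge,=,\ne$ over the rationals. These are the six constraint predicates that CIFF always requires. More precisely:

1. The worst-case number of answers is bounded, or $2^{\Theta(n)}$, or $2^{\Theta(n\log n)}$. Rates such as $n^2$, $2^{\sqrt n}$ or $2^{n\log\log n}$ do not occur.
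2. The three cases are characterised by decidable conditions on the denials.
3. CIFF does not always achieve the optimal rate, whatever its selection function.

The results concern the size of a description of all solutions, and not the time needed to find one. They do not cover arithmetic functions, integer domains, or integrity constraints that introduce new abducibles.

Section 2 fixes the setting. Section 3 describes three phenomena that force many answers, and Section 4 states the trichotomy. Section 5 deals with the answers that CIFF computes. Related work is discussed in Section 6 and open problems in Section 7. The proofs are collected in Appendix A.

## 2 Abductive Logic Programming with Order Constraints

Variables range over $\mathbb Q$, and a *term* is a variable or a rational constant. A *comparison* is an atom $s\circ t$, where $s,t$ are terms and $\circ\in\{<,\le,>,\ge,=,\ne\}$. Logarithms are in base 2, and $[m]=\{1,\dots,m\}$.

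**Definition 2.1 (Denial framework).** A *denial framework* consists of a finite set of abducible predicates and a finite set $IC$ of *denials* $B\to\mathit{false}$. Each *body* $B$ is a conjunction of one or more abducible atoms and any number of comparisons. Every variable of $B$ occurs in one of its abducible atoms.

In the terminology of CIFF, this is a statically allowed framework with an empty program. We identify the framework with $IC$. Throughout, $K$ is the set of constants in $IC$, the number $k\ge1$ bounds the number of abducible atoms in a denial, and $r\ge1$ bounds the arities. Asymptotic notation hides constants that depend on the framework.

Let $H$ be a finite set of ground abducible atoms. We write $\mathrm{val}(H)$ for the set of its *values*, that is, the rationals occurring in it. We call $H$ *consistent* if it satisfies $IC$. A *violation* is an inconsistent set of at most $k$ atoms. Thus $H$ is consistent iff it contains no violation.

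An *automorphism* is an increasing bijection of $\mathbb Q$ that fixes every member of $K$. Automorphisms preserve consistency. A strictly increasing map on finitely many rationals extends to an automorphism, provided each rational compares with the members of $K$ as its image does. Two ground atoms have the same *type* if an automorphism sends one to the other. There are finitely many types. More generally, there are finitely many sets of a given size up to automorphism, and they can be listed.

**Definition 2.2 (Query and solution).** A *query* $Q$ is a conjunction of abducible atoms and comparisons in which every variable occurs in an abducible atom. Its *size* is the number of its abducible atoms. A ground substitution $\sigma$ for its variables is a *solution* if it satisfies the comparisons and the resulting set $Q\sigma$ of abducible atoms is consistent.

A denial never requires a new atom to be assumed. So the abducibles in an answer are just those of the query, and all the information lies in the constraints.

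**Definition 2.3 (Answer).** A *store* is a satisfiable conjunction of comparisons. Besides the variables of a query $Q$, it may contain any constants and any *auxiliary* variables. An *instance* of the store is the restriction of a satisfying assignment to the variables of $Q$. The store is an *answer* to $Q$ if all its instances are solutions. A set of answers is *complete* if every solution is an instance of one of them.

This includes the component $\langle\Gamma,E,DE\rangle$ of a CIFF extracted answer, when equality atoms and CIFF disequalities are read as comparisons.

**Definition 2.4 (Answer growth).** Let $\mathrm{ans}(Q)$ be the least size of a complete set of answers to $Q$. The *answer growth* of $IC$ is
$$f(n)=\max\{\mathrm{ans}(Q): Q\text{ has size at most }n\}.$$

A query is *generic* if it has no comparisons and its arguments are pairwise distinct variables. We make three observations.

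* The maximum in Definition 2.4 is attained by a generic query. Indeed, any query arises from a generic one by a substitution and the addition of comparisons. Doing the same to a complete set of answers, and dropping the unsatisfiable ones, gives a complete set again.
* Answers to a generic query need no constants outside $K$. Replace the other constants by auxiliary variables, ordered among themselves and $K$ as the constants were. The new instances are the images of the old ones under automorphisms, so they are solutions. From now on we assume this has been done.
* We always have $f(n)=2^{O(n\log n)}$. A generic query of size $n$ has at most $rn$ variables, and we can use one answer for each way in which a solution orders these variables and $K$.

## 3 Three Sources of Answers

### 3.1 Choices

Let $H$ be consistent, and let $Q$ be a generic query whose predicates all occur in $H$. We write $R(Q,H)$ for the set of substitutions that send every atom of $Q$ into $H$. All of them are solutions.

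**Definition 3.1 (Choice).** $IC$ has a *choice* if, for some such $Q$ and $H$, no single answer to $Q$ has all of $R(Q,H)$ among its instances.

**Example 3.1.** For denial (2), take $Q=a(X)\wedge b(Y)\wedge c(Z)$ and $H=\{a(1),b(0),b(3),c(2)\}$. By Lemma A.1, a constant-free store with the instances $(1,0,2)$ and $(1,3,2)$ also has the instance $(1,\frac32,2)$. This is not a solution, so (2) has a choice.

### 3.2 Near Misses

A consistent set may become inconsistent when a few neighbouring values are reordered or split. Call a map $\pi:\mathrm{val}(G)\to\mathrm{val}(H)$ *faithful* if it sends each atom of $G$ to an atom of $H$ of the same type.

**Definition 3.2 (Near miss).** A *near miss* in a consistent set $H$ is a triple $(F,\pi,W)$ such that:

* $F$ is a violation and $\pi$ is a faithful map from $F$ to $H$;
* $W$ is a union of disjoint closed intervals, possibly single points, with endpoints in the range of $\pi$;
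* for all $u<w$ in $\mathrm{val}(F)$, either $\pi(u)<\pi(w)$, or $\pi(u)$ and $\pi(w)$ lie in the same interval of $W$.

Near misses are *disjoint* if their sets $W$ are. $IC$ has *scattered near misses* if, for every $m$, some consistent set has $m$ pairwise disjoint near misses.

The set $W$ consists of at most $kr$ intervals. It is never empty, since otherwise $\pi$ would extend to an automorphism and $H$ would contain a violation.

**Example 3.2.** For denial (3), let $H=\{d(3j,3j+1),\,b(3j+2):j\in[m]\}$ and $F=\{d(0,2),b(1)\}$. The map $0\mapsto3j$, $2\mapsto 3j+1$, $1\mapsto3j+2$ gives a near miss with $W=[3j+1,3j+2]$. So (3) has scattered near misses.

The same holds for the key constraint
$$\mathit{node}(N,T_1)\wedge \mathit{node}(N,T_2)\wedge T_1\ne T_2\to\mathit{false}.$$
Take $H=\{\mathit{node}(2j,2j+1):j\in[m]\}$, send both atoms of $\{\mathit{node}(0,1),\mathit{node}(0,2)\}$ to the $j$-th atom of $H$, and let $W=\{2j+1\}$.

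### 3.3 Essential Cycles

Let $Z\subseteq\mathbb Q$. A finite set $G$ of ground atoms is a *forest over $Z$* if there is no cycle in the bipartite graph that joins each atom of $G$ to each of its values outside $Z$. A value repeated within an atom contributes only one edge.

Let $F$ be a violation and let $\mathrm{val}(F)\cap K\subseteq Z\subseteq\mathrm{val}(F)$. Choose disjoint sets $U_u$, one for each $u\in\mathrm{val}(F)$. If $u\in Z$ then $U_u=\{u\}$. Otherwise $U_u$ is an open interval around $u$ that avoids $K$. The *blow-up of $F$ over $Z$* consists of all the atoms obtained from an atom of $F$ by replacing each of its values $u$, at every occurrence, by one member of $U_u$. Up to automorphisms fixing $Z$, its finite subsets do not depend on the intervals chosen.

**Definition 3.3 (Essential cycle).** The pair $(F,Z)$ is an *essential cycle* if every forest over $Z$ contained in the blow-up of $F$ over $Z$ is consistent.

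**Example 3.3.** Consider the graph colouring denial, with both predicates abducible:
$$\mathit{edge}(X,Y)\wedge\mathit{col}(X,C)\wedge\mathit{col}(Y,C)\to\mathit{false}.$$
Let $F=\{\mathit{edge}(0,1),\mathit{col}(0,2),\mathit{col}(1,2)\}$. Every violation in the blow-up of $F$ over $\emptyset$ is a copy of $F$, and so contains a cycle. Hence $(F,\emptyset)$ is an essential cycle.

This denial has no near misses, because a faithful image of a violation is a violation. Conversely, the key constraint has no essential cycle, because any two atoms that violate it form a forest. So the two phenomena are independent.

## 4 The Trichotomy

The three phenomena of the previous section determine the answer growth.

**Theorem 4.1 (Trichotomy).** *Let $IC$ be a denial framework with answer growth $f$.*

1. *If $IC$ has scattered near misses or an essential cycle, then $f(n)=2^{\Theta(n\log n)}$.*
2. *If it has neither of these, but has a choice, then $f(n)=2^{\Theta(n)}$.*
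3. *Otherwise $f$ is bounded.*

*It is decidable, given $IC$, which case holds.*

The theorem follows from five propositions. The first separates bounded from exponential growth.

**Proposition 4.1.** *If $IC$ has a choice, then $f(n)=2^{\Omega(n)}$. Otherwise $f$ is bounded.*

The second gives the exponential upper bound. Its answers colour the variables with boundedly many colours, and impose constraints according to the colours.

**Proposition 4.2.** *If $IC$ has neither scattered near misses nor an essential cycle, then every generic query of size $n$ has a complete set of $2^{O(n)}$ answers without auxiliary variables. For fixed $IC$, such a set can be computed in time $2^{O(n)}$.*

An arbitrary answer need not come from a colouring, and this is the main difficulty in the $2^{\Omega(n\log n)}$ lower bound. We show that an answer with very many instances allows the arguments of different ground atoms to be recombined. We then build consistent sets in which recombination must produce a violation.

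Let $L$ be a non-empty set of ground atoms of one type. We write $\mathrm{box}(L)$ for the set of atoms of that type whose $i$-th argument, for each $i$, is the $i$-th argument of some atom in $L$. Put $\delta=1/(4k)$.

**Definition 4.1 (Scaffold).** A *scaffold of size $m$* for a violation $F$ is a family of maps $h_\beta$, one for each $\beta\in F$, from $[m]$ to ground atoms, with the following properties.

* **(S1)** Each $h_\beta(j)$ has the type of $\beta$, and the set of all the atoms $h_\beta(j)$ is consistent.
* **(S2)** Suppose that, for each $\beta$, we are given a collection $\mathcal L_\beta$ of at most $m^\delta$ non-empty subsets of $[m]$ whose union has at least $(1-\delta)m$ elements. Then there are sets $L_\beta\in\mathcal L_\beta$ and atoms $\beta'\in\mathrm{box}(h_\beta(L_\beta))$ such that $\{\beta':\beta\in F\}$ is inconsistent.

**Proposition 4.3.** *If $IC$ has scattered near misses or an essential cycle, then some violation has scaffolds of all sufficiently large sizes.*

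**Proposition 4.4.** *If some violation has scaffolds of all sufficiently large sizes, then $f(n)=2^{\Omega(n\log n)}$.*

**Proposition 4.5.** *It is decidable whether $IC$ has a choice, whether it has scattered near misses, and whether it has an essential cycle.*

When the denials do not mention the order, the answers need not mention it either. This is the situation of function-free IFF over infinitely many constants.

**Corollary 4.1 (Equality constraints).** *Suppose that denials, queries and answers may use only the comparisons $=$ and $\ne$. The answer growth is then $2^{\Theta(n\log n)}$ if $IC$ has scattered near misses or an essential cycle, and $2^{O(n)}$ otherwise.*

For denials without comparisons or constants, the criterion can be read off the syntax. Call such a set *irredundant* if no substitution maps a body into the body of another denial, or into a proper subset of itself. Deleting redundant denials and atoms makes any such set irredundant. A body is *acyclic* (in the sense of Berge) if the bipartite graph that joins each atom to its variables has no cycle.

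**Corollary 4.2 (Denials without comparisons).** *Let $IC$ be irredundant, without comparisons or constants. Then $f(n)=2^{O(n)}$ if all its bodies are acyclic, and $f(n)=2^{\Theta(n\log n)}$ otherwise.*

**Example 4.1.** Forbidding $e(X,Y)\wedge e(Y,Z)\wedge e(Z,W)$ gives growth $2^{O(n)}$. Forbidding $e(X,Y)\wedge e(Y,Z)\wedge e(Z,X)$ gives growth $2^{\Theta(n\log n)}$.

## 5 The Answers Computed by CIFF

CIFF rewrites the node $Q\wedge IC$ into a disjunction of nodes. We call a derivation *exhaustive* if it is finite and every node of its last formula is a leaf. We use three facts from Section 4 and the appendix of Mancarella et al. (2009), specialised to denial frameworks, where the semantics is two-valued.

* Each rule replaces a node by an equivalent disjunction of nodes.
* Each leaf is a failure node or a successful node, since the framework and the query are statically allowed.
* Each ground substitution that satisfies the constraints extracted from a successful node is a solution. This is shown in the proof of their soundness theorem, which does not use the Factoring rule.

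It follows that an exhaustive derivation for $Q$ has at least $\mathrm{ans}(Q)$ successful nodes. It may have superpolynomially more.

**Theorem 5.1 (CIFF is not optimal).** *Let $IC$ consist of the denial $a(X)\wedge b(X)\wedge c(X)\to\mathit{false}$. For $n$ a positive multiple of 4, let*
$$Q_n=\bigwedge_{i=1}^n\big(a(X_i)\wedge b(Y_i)\wedge c(Z_i)\big).$$
*Then $Q_n$ has a complete set of $2^n$ answers made of disequalities alone. However, every exhaustive CIFF derivation for $Q_n$ has at least $n^{n/4}$ successful nodes. This holds for every selection function, with or without the Factoring rule.*

The short answers say that each $X_i$ differs from all the $Y_j$ or from all the $Z_j$. CIFF instead branches on individual equalities, and each positive branch records which two variables coincide.

## 6 Related Work and Comparison

### 6.1 Abductive Procedures and Answer Set Programming

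The correctness results for IFF, SLDNFA and CIFF concern which solutions are covered by the computed answers. Mancarella and Toni (2010) sharpen the completeness of IFF for positive propositional programs. These works do not determine how many answers are needed.

Our lower bounds depend only on the format of the answers. They do not apply to formats that keep disjunctions or arbitrary quantified formulae unresolved, as is possible in the approach of Lin and You (2008). Without order, our format is close to the tables with a global condition of Abiteboul et al. (1991).

An answer set solver enumerates ground solutions. Up to automorphism, a generic query of size $n$ has $2^{O(n\log n)}$ of them. So in case 1 of Theorem 4.1, and on the worst queries, the number of non-ground answers is at least a fixed positive power of the number of essentially different ground solutions.

### 6.2 Temporal Constraint Satisfaction

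Stores are networks of the point algebra. Lemma A.1 is a form of the result of Koubarakis (1997) that strong 5-consistency makes such networks globally consistent. We include a proof of the form that we need.

The gap between $2^{O(n)}$ and $2^{O(n\log n)}$ is a central theme in algorithms for qualitative reasoning (Jonsson and Lagerkvist 2017; Lagerkvist et al. 2026). That work concerns the time needed to decide whether an arbitrary input network is satisfiable. Here fixed denials apply to all tuples of atoms, and we measure the size of a description of all solutions.

### 6.3 Dualities and Growth Rates

Nešetřil and Tardif (2000) showed that excluding homomorphic images of finitely many relational trees is equivalent to admitting a homomorphism to a fixed finite structure. For bodies that are trees in their sense, this gives the upper bound of Corollary 4.2, and the colours in our proof of Proposition 4.2 follow the same idea. The random construction for essential cycles goes back to Erdős (1959), and was used for relational structures by Feder and Vardi (1998). Those arguments exclude a fixed target structure, but do not bound the number of arbitrary answers.

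Jumps in growth rates are known for hereditary classes of graphs (Balogh et al. 2000) and of ordered graphs (Bonnet et al. 2021). These results count the structures in a class, which is a different measure. Denial (1), for example, admits factorially many orderings of the variables and needs one answer.

We borrow two further tools. One is the piercing theorem for unions of intervals, due to Gyárfás and Lehel (1970), in the form proved by Alon (1998). The other is conditioning on a few random coordinates to make the others nearly independent (Montanari 2008; Raghavendra and Tan 2012).

## 7 Conclusions

For function-free denials over the ordered rationals, we have determined the worst-case number of non-ground answers, up to a constant in the exponent. There are three possible rates, and the rate of a given framework can be computed.

Several questions remain. We do not know whether a trichotomy holds with linear arithmetic, over the integers, or for integrity constraints with abducibles in their heads. We have not tried to optimise the constants. Finally, Theorem 5.1 suggests looking for a case analysis rule that lets CIFF attain the optimal rate on every denial framework.

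## References

Abiteboul, S., Kanellakis, P., and Grahne, G. 1991. On the representation and querying of sets of possible worlds. *Theoretical Computer Science 78*.

Alon, N. 1998. Piercing $d$-intervals. *Discrete and Computational Geometry 19*.

Balogh, J., Bollobás, B., and Weinreich, D. 2000. The speed of hereditary properties of graphs. *Journal of Combinatorial Theory, Series B 79*.

Bonnet, É., Giocanti, U., Ossona de Mendez, P., Simon, P., Thomassé, S., and Toruńczyk, S. 2021. Twin-width IV: ordered graphs and matrices. arXiv:2102.03117.

Denecker, M. and De Schreye, D. 1998. SLDNFA: an abductive procedure for abductive logic programs. *Journal of Logic Programming 34*.

Erdős, P. 1959. Graph theory and probability. *Canadian Journal of Mathematics 11*.

Feder, T. and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing 28*.

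Fung, T. H. and Kowalski, R. A. 1997. The IFF proof procedure for abductive logic programming. *Journal of Logic Programming 33*.

Gyárfás, A. and Lehel, J. 1970. A Helly-type problem in trees. In *Combinatorial Theory and its Applications*. North-Holland.

Jonsson, P. and Lagerkvist, V. 2017. An initial study of time complexity in infinite-domain constraint satisfaction. *Artificial Intelligence 245*.

Kakas, A. C., Van Nuffelen, B., and Denecker, M. 2001. $\mathcal A$-System: problem solving through abduction. In *Proc. IJCAI*.

Koubarakis, M. 1997. From local to global consistency in temporal constraint networks. *Theoretical Computer Science 173*.

Lagerkvist, V., Groven, J., and Eriksson, L. 2026. Towards single exponential time for temporal and spatial reasoning: a study via redundancy and dynamic programming. In *Proc. AAAI*.

Lin, F. and You, J.-H. 2008. Abductive logic programming by nonground rewrite systems. In *Proc. AAAI*.

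Mancarella, P., Terreni, G., Sadri, F., Toni, F., and Endriss, U. 2009. The CIFF proof procedure for abductive logic programming with constraints: theory, implementation and experiments. *Theory and Practice of Logic Programming 9*. arXiv:0906.1182.

Mancarella, P. and Toni, F. 2010. A semantics for positive abductive logic programs with implicative integrity constraints. In *Proc. NMR*.

Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications 19*.

Nešetřil, J. and Tardif, C. 2000. Duality theorems for finite structures (characterising gaps and good characterisations). *Journal of Combinatorial Theory, Series B 80*.

Raghavendra, P. and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*.

## Appendix A Proofs of the Results

We first describe what a store can say about some of its variables. A *basic condition* is either an inequality $x\le y$ or a formula
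$$\mathit{apart}(x_1,x_2,x_3,x_4):\qquad x_1\le x_2\ \wedge\ x_3\le x_4\ \wedge\ \neg(x_1=x_2=x_3=x_4).$$
The arguments need not be distinct. With auxiliary variables $u,w$, the second form is expressed by $x_1\le u\le x_2\wedge x_3\le w\le x_4\wedge u\ne w$. So every satisfiable conjunction of basic conditions can be written as a store.

**Lemma A.1.** *Let $C$ be a store with constants in $K$, and let $\theta$ assign rationals to a finite set $Y$ of variables. If $\theta$ satisfies every basic condition over $Y\cup K$ that is implied by $C$, then $\theta$ extends to an assignment satisfying $C$.*

*Proof.* Rewrite $C$ using only $\le$ and $\ne$. Call the members of $Y\cup K$ *anchors*, and put $\theta(c)=c$ for $c\in K$. Form a directed graph on the anchors and the variables of $C$. It has a *$C$-edge* $x\to y$ for each $x\le y$ in $C$, and an edge $x\to y$ for all anchors with $\theta(x)\le\theta(y)$.

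If a path of $C$-edges leads from an anchor $x$ to an anchor $y$, then $C$ implies $x\le y$, so $\theta(x)\le\theta(y)$. Hence $\theta$ never decreases along a path between anchors. Two anchors therefore lie in the same strongly connected component iff they have the same value.

Suppose that $C$ contains $u\ne w$, with $u$ and $w$ in the same component. If this component has no anchor, all its edges are $C$-edges and $C$ is unsatisfiable. Otherwise it contains anchors $x_1,\dots,x_4$ and possibly empty paths of $C$-edges from $x_1$ to $u$ to $x_2$, and from $x_3$ to $w$ to $x_4$. Then $C$ implies $\mathit{apart}(x_1,x_2,x_3,x_4)$, while $\theta$ gives the four anchors one value. Both cases are impossible.

Order the components linearly, respecting the edges. Those with anchors appear in the order of their values. Since $\mathbb Q$ is dense and unbounded, we can give the components strictly increasing values that agree with $\theta$. This assignment satisfies $C$. ∎

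**Proof of Proposition 4.1.** Let $Q,H$ witness a choice, and let $M=|R(Q,H)|$. Any single solution is an instance of an answer, so $M\ge2$. The conjunction of $t$ copies of $Q$, on disjoint variables, has $M^t$ solutions that send its atoms into $H$. An answer to this conjunction is an answer to each copy, when the other variables are taken as auxiliary. It therefore misses a member of $R(Q,H)$ in each copy, and covers at most $(M-1)^t$ of these solutions. So at least $(M/(M-1))^t$ answers are needed.

Now suppose there is no choice. Let $\mathrm{hull}(Q,H)$ be the conjunction of all basic conditions, over $K$ and the variables of $Q$, that hold throughout $R(Q,H)$. By Lemma A.1, an answer that covers $R(Q,H)$ covers every instance of the hull. Hence every hull is an answer. Each solution $\sigma$ belongs to $R(Q,Q\sigma)$, so the hulls form a complete set.

It remains to count them. A basic condition involves at most four atoms of $Q$. Whether it holds throughout $R(Q,H)$ depends only on $H$ and on the condition and these atoms up to renaming. There are finitely many such patterns. For each pattern that fails, keep at most four atoms of $H$ that witness the failure. Keep also one atom for each predicate of $H$. This gives a subset $H_0$, of size bounded by a computable constant, such that $\mathrm{hull}(Q,H_0)=\mathrm{hull}(Q,H)$ for all $Q$. Automorphic sets give the same hull, so the number of hulls for $Q$ is bounded by a constant. ∎

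**Proof of Proposition 4.2.** Choose $\nu$ so that no consistent set has $\nu+1$ pairwise disjoint near misses. We use the following theorem (Alon 1998).

> Consider a finite family of sets, each a non-empty union of at most $d$ closed intervals. If no $\nu+1$ of the sets are pairwise disjoint, then some set of at most $2d^2\nu$ points meets all of them.

The points may be taken among the endpoints. Fix a consistent set $H$, and apply the theorem with $d=kr$. We obtain a set $S\supseteq K$ of at most $|K|+2(kr)^2\nu$ rationals that meets $W$ for every near miss $(F,\pi,W)$ in $H$. The *cells* are the points of $S$ and the open intervals into which $S$ divides $\mathbb Q$.

*Claim 1. If there is a faithful map $\pi$ from $G$ to $H$ that keeps every value in its cell, then $G$ is consistent.*

Suppose that $F\subseteq G$ is a violation. In each open cell that meets $\pi(\mathrm{val}(F))$, take the smallest closed interval containing the intersection. Let $W$ be the union of these intervals. Consider $u<w$ in $\mathrm{val}(F)$. If they lie in different cells, then $\pi(u)<\pi(w)$. Otherwise their common cell is open, and their images lie in one interval of $W$. So $(F,\pi,W)$ is a near miss with $W\cap S=\emptyset$, a contradiction.

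Next we colour the values of $H$. The 0-*colour* of a value is its cell. The $t$-*profile* of an atom consists of its type and the list of the $t$-colours of its arguments. The $(t+1)$-*colour* of a value $z$ consists of its $t$-colour and the set of pairs $(i,P)$ such that $z$ is the $i$-th argument of an atom of $H$ with $t$-profile $P$. The number of $k$-colours is bounded independently of $H$.

Say that $G$ *imitates* $H$ if its values can be assigned $k$-colours so that each value lies in the cell recorded by its colour, and each atom has the $k$-profile of an atom of $H$. An assigned $k$-colour determines an assigned $t$-colour for every $t\le k$.

*Claim 2. A forest $G$ over $S$ that has at most $k$ atoms and imitates $H$ is consistent.*

We construct a map $\pi$ as in Claim 1. It fixes the values in $S$. An atom of $G$ with all its values in $S$ already belongs to $H$. Root every other tree of the forest at a value, and send this value to a value of $H$ with the same $k$-colour.

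We proceed downwards, maintaining the following property. If $t$ atoms lie between $u$ and the root, then $\pi(u)$ has the $(k-t)$-colour assigned to $u$. Let $\alpha$ be a child of $u$, so that $t<k$, and let $u$ be its $i$-th argument. Some $\alpha_0\in H$ has the $k$-profile of $\alpha$. The $i$-th argument of $\alpha_0$ has the same $(k-t)$-colour as $\pi(u)$. Hence $\pi(u)$ is the $i$-th argument of some $\alpha_1\in H$ with the $(k-t-1)$-profile of $\alpha$.

Extend $\pi$ so that it sends $\alpha$ to $\alpha_1$. This is possible because the two atoms have the same type, they agree on values in $S$, and the children of $\alpha$ have not yet been mapped. The property is preserved, and Claim 1 applies to the resulting map.

*Claim 3. Every finite set that imitates $H$ is consistent.*

Otherwise some violation $F$ imitates $H$. Let $Z=\mathrm{val}(F)\cap S$, and form the blow-up with each $U_u$ inside the cell of $u$. Since $(F,Z)$ is not an essential cycle, the blow-up contains an inconsistent forest $G$ over $Z$. We may assume that $G$ has at most $k$ atoms. Give the values in $U_u$ the colour of $u$. Then $G$ imitates $H$ and is a forest over $S$, contradicting Claim 2.

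Now let $\sigma$ be a solution of a generic query $Q$ of size $n$, and apply the above to $H=Q\sigma$. Give each variable the $k$-colour and the cell of its value. Let $C_\sigma$ be the store saying that:

* variables of different colours are different;
* variables in the same one-point cell are equal;
* variables in different cells are ordered as their cells are;
* each atom of $Q$ has the type that it has under $\sigma$.

Then $\sigma$ is an instance of $C_\sigma$. Given any instance, an automorphism moves the value of each variable into the cell of that variable. The resulting set imitates $H$, so $C_\sigma$ is an answer by Claim 3.

The store $C_\sigma$ is determined by a partition of at most $rn$ variables into boundedly many classes, a bounded amount of information about their cells, and a type for each atom. There are $2^{O(n)}$ stores of this form. We can list them and keep those that are answers. This takes $O(n^k)$ satisfiability tests per store, one for each way of matching a denial against atoms of $Q$. Each test takes polynomial time, by computing components as in Lemma A.1. ∎

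**Proof of Proposition 4.3.**

*Scattered near misses.* There are finitely many violations up to automorphism. Hence there is one violation $F$ such that, for every $m$, some consistent set has pairwise disjoint near misses $(F,\pi_j,W_j)$, $j\in[m]$. Put $h_\beta(j)=\pi_j(\beta)$. Then (S1) holds.

Let collections $\mathcal L_\beta$ be given as in (S2). At least $(1-k\delta)m=3m/4$ indices are covered by every $\mathcal L_\beta$. There are at most $m^{k\delta}=m^{1/4}$ ways of choosing one set from each collection. So some sets $L_\beta\in\mathcal L_\beta$ have an intersection $J$ of size at least $\frac34m^{3/4}$.

Let $p=|\mathrm{val}(F)|$. For large $m$, the pigeonhole principle and the Erdős–Szekeres theorem on monotone subsequences give indices $j_1<\dots<j_{p+1}$ in $J$ with the following properties, where $u_t=\pi_{j_t}(u)$.

* For each $u\in\mathrm{val}(F)$, the sequence $(u_t)$ is strictly increasing, strictly decreasing or constant.
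* For each pair $u<w$, either (a) $u_t<w_t$ for all $t$, or (b) $u_t$ and $w_t$ lie in one interval of $W_{j_t}$ for all $t$.

If $u$ is the $i$-th smallest value of $F$, put $e(u)=u_i$ when $(u_t)$ is strictly increasing, and $e(u)=u_{p+1-i}$ otherwise. We show that $e$ is strictly increasing. Let $u<w$, with $e(u)=u_t$ and $e(w)=w_{t'}$.

Suppose first that the two sequences are both strictly increasing or both strictly decreasing. The definition of $e$ gives $w_t<w_{t'}$. In case (a) we have $u_t<w_t<w_{t'}$. In case (b), $u_t$ and $w_t$ lie in an interval that does not contain $w_{t'}$, because the near misses are disjoint. So again $u_t<w_{t'}$.

Otherwise one sequence is non-decreasing and the other is non-increasing. Case (b) is then impossible, since disjoint intervals force the two sequences to move strictly in the same direction. Take $l=\max(t,t')$ if $(u_t)$ is non-decreasing and $(w_t)$ is non-increasing, and $l=\min(t,t')$ otherwise. Then $u_t\le u_l<w_l\le w_{t'}$.

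Each $e(u)$ compares with the members of $K$ as $u$ does, because the maps $\pi_j$ are faithful. So $e$ extends to an automorphism, and $e(F)$ is a violation. Since $J\subseteq L_\beta$, we have $e(\beta)\in\mathrm{box}(h_\beta(L_\beta))$ for every $\beta$. This proves (S2).

*An essential cycle $(F,Z)$.* Let $v=\lceil m^{1-2\delta}\rceil$. Fix a set $V_u\subseteq U_u$ of size $v$ for each value $u\notin Z$, and put $V_u=\{u\}$ for $u\in Z$. For $\beta\in F$, let $\Omega_\beta$ be the product of the sets $V_u$ over the distinct values $u$ of $\beta$. We regard its members as atoms of the blow-up. Choose $g_\beta(j)\in\Omega_\beta$ uniformly and independently, for $\beta\in F$ and $j\in[m]$.

Join each pair $(\beta,j)$ to the values of $g_\beta(j)$ outside $Z$. A pair is joined to two given distinct values with probability at most $v^{-2}$. The expected number of cycles through at most $k$ pairs is therefore at most
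$$\sum_{l=2}^k(km)^l(krv)^lv^{-2l}=O(m^{2\delta k})=O(\sqrt m).$$
So with probability at least $1/2$ there are $O(\sqrt m)$ such cycles.

Call a subset of $\Omega_\beta$ *simple* if it is a union of at most $m^\delta$ products of subsets of the $V_u$. There are $2^{O(vm^\delta)}=2^{o(m)}$ simple sets. For a fixed simple set $B$, Hoeffding's inequality shows that
$$\frac{|\{j:g_\beta(j)\in B\}|}{m}\le\frac{|B|}{|\Omega_\beta|}+\frac\delta2\tag{4}$$
fails with probability at most $\exp(-\delta^2m/2)$. For large $m$ we can thus fix an outcome with $O(\sqrt m)$ short cycles in which (4) holds for all $\beta$ and all simple $B$.

Let $J$ consist of one index $j$ from each short cycle, so that $|J|\le\delta m/2$ for large $m$. Fix $j_0\notin J$. Put $h_\beta(j)=g_\beta(j)$ for $j\notin J$, and $h_\beta(j)=g_\beta(j_0)$ for $j\in J$. Any set of at most $k$ of these atoms is a forest over $Z$ in the blow-up, and so is consistent. This gives (S1).

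For (S2), let $B_\beta$ be the union of the sets $\mathrm{box}(h_\beta(L))$ for $L\in\mathcal L_\beta$. It is simple, and contains $g_\beta(j)$ for at least $(1-\frac32\delta)m$ indices. By (4), it has density at least $1-2\delta$ in $\Omega_\beta$. Choose $e(u)\in V_u$ uniformly and independently for each $u$. Each $e(\beta)$ is uniform in $\Omega_\beta$. So with probability at least $1-2\delta k=1/2$ we have $e(\beta)\in B_\beta$ for every $\beta$. Since $e(F)$ is always a violation, (S2) follows. ∎

The proof of Proposition 4.4 uses the following recombination property.

**Lemma A.2.** *Let $C$ be an answer to a generic query, and let $p_1,\dots,p_s$ be distinct conjuncts of the query. For each $i$, let $L_i$ be a non-empty set of ground atoms of one type. Suppose that every member of $L_1\times\dots\times L_s$ is the image of $(p_1,\dots,p_s)$ under an instance of $C$. Then $\{\beta_1,\dots,\beta_s\}$ is consistent whenever $\beta_i\in\mathrm{box}(L_i)$ for all $i$.*

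*Proof.* Let $Y$ be the set of variables of $p_1,\dots,p_s$. Let $\theta$ send each $p_i$ to $\beta_i$, and let it fix $K$. We make two observations about members of $Y\cup K$.

First, if $\theta(x)>\theta(y)$, then some instance of $C$ has $x>y$. If $x$ and $y$ occur in one atom, or one of them is a constant, their comparison is determined by the types, so any of the given instances will do. Otherwise $x$ occurs in $p_i$ and $y$ in $p_j$, with $i\ne j$. Choose an atom of $L_i$ that agrees with $\beta_i$ at $x$, and an atom of $L_j$ that agrees with $\beta_j$ at $y$, and apply the hypothesis.

Second, for each rational $z$, some instance gives the value $z$ to every $x$ with $\theta(x)=z$. For each $\beta_i$ containing $z$, choose an atom of $L_i$ with $z$ in one of the positions where $\beta_i$ has it. Having the type of $\beta_i$, this atom has $z$ in all those positions. Now apply the hypothesis.

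By the first observation, $\theta$ satisfies every inequality over $Y\cup K$ implied by $C$. By both observations, it satisfies every implied condition $\mathit{apart}(x_1,x_2,x_3,x_4)$. By Lemma A.1, it extends to an instance of $C$, which is a solution. ∎

**Proof of Proposition 4.4.** Let $(h_\beta)$ be a scaffold of size $m$ for $F$, where $m$ is large. Put
$$s=|F|\le k,\qquad \varepsilon=\frac{\delta^2}{72k},\qquad T=m^{3k+1},$$
and let $N\ge m^{3k+2}$ be a multiple of $m$. Let $Q$ be the generic query that has, for each $\beta\in F$, a group $I_\beta$ of $N$ conjuncts with the predicate of $\beta$. We show that
$$\mathrm{ans}(Q)>m^{\varepsilon sN}.\tag{5}$$
This suffices. Given a large $n$, take $m=\lfloor(n/k)^{1/(3k+2)}\rfloor$, and let $N$ be the largest multiple of $m$ not exceeding $n/k$. Then $Q$ has size at most $n$, and (5) gives $\log f(n)=\Omega(n\log n)$.

A *placement* $\lambda$ assigns an index $\lambda_i\in[m]$ to each conjunct $i$ of $Q$, using every index exactly $N/m$ times in every group. It determines a substitution that sends $i\in I_\beta$ to $h_\beta(\lambda_i)$. By (S1), this is a solution. The balanced multinomial coefficient is the largest of at most $(N+1)^m$ coefficients with sum $m^N$. Hence there are at least $(m^N/(N+1)^m)^s$ placements.

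Suppose that (5) fails. Then one answer $C$ covers the solutions of a set $\Lambda$ of placements with
$$\log|\Lambda|\ \ge\ (1-\varepsilon)sN\log m-sm\log(N+1)\ \ge\ (1-2\varepsilon)sN\log m .$$
Let $\lambda$ be uniformly distributed in $\Lambda$. We write $\mathrm{Ent}$ for Shannon entropy.

*Step 1: conditioning.* A *probe* is a tuple $\mathbf i=(i_\beta)_{\beta\in F}$ with $i_\beta\in I_\beta$. Its *outcome* is $(\lambda_{i_\beta})_{\beta\in F}$. Draw a sequence of uniform probes, independently of each other and of $\lambda$. Let $\omega_t$ list the first $t$ of them with their outcomes. For a further independent uniform probe $\mathbf i$, put
$$\phi_t=\sum_\beta\mathrm{Ent}(\lambda_{i_\beta}\mid i_\beta,\omega_t).$$
Since $0\le\phi_t\le k\log m$, some $t<T$ satisfies $\phi_t-\phi_{t+1}\le(k\log m)/T$. Fix this $t$.

For a value $\omega$ of $\omega_t$, let $\mu_i$ be the distribution of $\lambda_i$ given $\omega$. Let $D(\omega,\mathbf i)$ be the Kullback–Leibler divergence of the distribution of the outcome of $\mathbf i$, given $\omega$, from the product of the $\mu_{i_\beta}$. It equals the sum of the entropies of the marginals minus the joint entropy. Ordering $F$ arbitrarily, the chain rule gives
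$$\mathbb E\,D=\phi_t-\sum_\beta\mathrm{Ent}\big(\lambda_{i_\beta}\ \big|\ i_\beta,\ \omega_t,\ (i_\alpha,\lambda_{i_\alpha})_{\alpha<\beta}\big).$$
In each summand, the pairs $(i_\alpha,\lambda_{i_\alpha})$ may be replaced by the corresponding parts of probe number $t+1$ and its outcome. This does not change the joint distribution. Conditioning on all of $\omega_{t+1}$ can only lower the entropy, so
$$\mathbb E\,D\le\phi_t-\phi_{t+1}\le(k\log m)/T.$$

The outcomes in $\omega_t$ carry at most $Ts\log m$ bits, and $T\le N/m$. Hence
$$\sum_i\mathrm{Ent}(\lambda_i\mid\omega_t)\ \ge\ \log|\Lambda|-Ts\log m\ \ge\ (1-3\varepsilon)sN\log m.$$
Put $d_i=1-\mathrm{Ent}(\mu_i)/\log m\ge0$. The average of $d_i$ over all conjuncts thus has expectation at most $3\varepsilon$. By Markov's inequality, applied twice with factor 3, we can fix $\omega$ so that
$$\mathbb E_{\mathbf i}\,D(\omega,\mathbf i)\le\frac{3k\log m}{T},\qquad \frac1N\sum_{i\in I_\beta}d_i\le9k\varepsilon\quad\text{for every }\beta.\tag{6}$$
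Every placement uses each index equally often in each group, so also
$$\frac1N\sum_{i\in I_\beta}\mu_i(j)=\frac1m\quad\text{for every }\beta\text{ and }j.\tag{7}$$

*Step 2: lists.* Define
$$L_i=\{j\in[m]:m^{-2}\le\mu_i(j)\le m^{\delta/2-1}\}.$$
The indices below the lower threshold have total probability at most $1/m$. Let $\eta_i$ be the total probability of those above the upper threshold. There are at most $m^{1-\delta/2}$ of these, so $\mathrm{Ent}(\mu_i)\le1+(1-\eta_i\delta/2)\log m$. Thus $\eta_i\le(2/\delta)(d_i+1/\log m)$. By (6) and the choice of $\varepsilon$,
$$\frac1N\sum_{i\in I_\beta}\mu_i(L_i)\ \ge\ 1-\frac\delta4-\frac{2}{\delta\log m}-\frac1m\ \ge\ 1-\frac\delta2 .$$

Put
$$w_\beta(j)=\frac mN\sum_{i\in I_\beta:\ j\in L_i}\mu_i(j).$$
By (7) we have $w_\beta(j)\le1$, and we have just shown that its average over $j$ is at least $1-\delta/2$. So at least $(1-\delta)m$ indices satisfy $w_\beta(j)\ge1/2$. Call them *popular* for $\beta$. By the upper threshold, a popular index belongs to $L_i$ for a fraction at least $\frac12m^{-\delta/2}$ of the conjuncts $i\in I_\beta$.

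Call a probe $\mathbf i$ *bad* if some member of $\prod_\beta L_{i_\beta}$ is impossible as its outcome, given $\omega$. In that case, by the lower threshold, the product of the $\mu_{i_\beta}$ gives probability at most $1-m^{-2k}$ to the set of possible outcomes. Jensen's inequality then gives
$$D(\omega,\mathbf i)\ge-\log(1-m^{-2k})\ge m^{-2k}.$$
By (6), the fraction of bad probes is at most $3km^{2k}(\log m)/T$.

*Step 3: sampling.* Draw $q=\lfloor m^\delta\rfloor$ conjuncts from each group, uniformly and independently. The probability that some index popular for some $\beta$ lies in none of the lists drawn from $I_\beta$ is at most
$$km\exp\big(-\tfrac12qm^{-\delta/2}\big)=o(1).$$
There are at most $m^k$ ways of forming a probe from the draws, and each gives a uniformly distributed probe. So the probability that one of them is bad is at most $3k(\log m)/m=o(1)$. Fix a draw in which neither event happens.

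Let $\mathcal L_\beta$ consist of the non-empty lists drawn from $I_\beta$. By (S2), there are a probe $\mathbf i$ formed from the draws and atoms $\beta'\in\mathrm{box}(h_\beta(L_{i_\beta}))$ that form an inconsistent set. This probe is not bad. So every member of $\prod_\beta h_\beta(L_{i_\beta})$ is the image of $\mathbf i$ under an instance of $C$. This contradicts Lemma A.2, and (5) follows. ∎

**Proof of Proposition 4.5.** By the proof of Proposition 4.1, there is a choice iff some $\mathrm{hull}(Q,H_0)$ is not an answer, where $H_0$ has computably bounded size. An instance that is not a solution contains a violation. If $Q'$ consists of at most $k$ conjuncts giving that violation, the restricted instance satisfies $\mathrm{hull}(Q',H_0)$. So only queries of size at most $k$ need to be examined, and the check is finite.

For essential cycles, it is enough to examine the finitely many pairs $(F,Z)$ and the forests with at most $k$ atoms in their blow-ups, all up to automorphism.

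For near misses, put $l=\max(k,3)$. The pigeonhole principle and Ramsey's theorem give a computable $m_0$ with the following property. Among any $m_0$ disjoint near misses there are $l$ that can be written $(F,\pi_j,W_j)$, $j\in[l]$, so that:

* the endpoints of the intervals of $W_j$ are the images of the same values of $F$ for every $j$;
* the comparison of $\pi_i(u)$ with $\pi_j(w)$ depends only on $u$, $w$ and the comparison of $i$ with $j$.

For any $m\ge l$, use the same rule to compare the members of $[m]\times\mathrm{val}(F)$, and let $(j,u)$ compare with the members of $K$ as $u$ does. Transitivity involves at most three indices, so this is a total preorder. It can therefore be realised in $\mathbb Q$, with $K$ fixed.

We obtain maps $\pi'_1,\dots,\pi'_m$, any $l$ of which are an automorphic image of the original ones. A violation in $\bigcup_j\pi'_j(F)$ would lie in at most $k$ of the copies, so this set is consistent. It has $m$ disjoint near misses.

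Hence $IC$ has scattered near misses iff some consistent set has $m_0$ disjoint near misses. Such a set can be cut down to at most $km_0$ atoms, so this check is finite too. ∎

**Proof of Theorem 4.1.** Case 1 follows from Propositions 4.3 and 4.4 and the upper bound in Section 2. Case 2 follows from Propositions 4.1 and 4.2, and case 3 from Proposition 4.1. Decidability is Proposition 4.5. ∎

**Proof of Corollary 4.1.** The lower bound uses generic queries, and remains valid when fewer answers are permitted. One answer for each pattern of equalities among the variables and $K$ gives the bound $2^{O(n\log n)}$.

For the bound $2^{O(n)}$, note that consistency is now preserved by every permutation of $\mathbb Q$ that fixes $K$ pointwise. Repeat the proof of Proposition 4.2 with the same set $S$ and two changes. Treat $\mathbb Q\setminus S$ as a single cell. Let a type record only the predicate and the equalities among the arguments and $K$.

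Claim 1 remains true. Indeed, a permutation fixing $S$ can move the values $u\notin S$ of $G$ to distinct points close to their images $\pi(u)$, and the original claim then applies. The proofs of Claims 2 and 3 are unchanged. In $C_\sigma$, omit the conditions that order different cells. The remaining conditions are equalities and disequalities, and a permutation fixing $K$ turns each instance into a set that imitates $H$. ∎

**Proof of Corollary 4.2.** Without comparisons or constants, any image of an inconsistent set under a map on values is inconsistent. So there are no near misses. It remains to show that there is an essential cycle iff some body has a cycle.

Suppose that a body $B$ has a cycle. Obtain $F$ by replacing its variables by distinct rationals. Let $G$ be an inconsistent finite subset of the blow-up of $F$ over $\emptyset$. Some body maps into $G$, and $G$ maps into $F$, which is a copy of $B$. By irredundancy, that body is $B$ and the composite map is onto. So it is a bijection on variables, and the map from $B$ to $G$ is injective. Hence $G$ has a cycle, and $(F,\emptyset)$ is an essential cycle.

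Suppose instead that all bodies are acyclic, and consider any pair $(F,Z)$. Some substitution $\theta$ maps a body $B$ into $F$. Repeatedly identify two variables that occur in a common atom and have the same image under $\theta$. Merging two neighbours of a vertex in a forest gives a forest, so the body stays acyclic.

Now send each variable $x$ to a value in $U_{\theta(x)}$, using distinct values outside $Z$ for distinct variables. The image is an inconsistent subset of the blow-up. A cycle through its values outside $Z$ would lift to a cycle in the body, so it is a forest over $Z$. Hence $(F,Z)$ is not an essential cycle. ∎

**Proof of Theorem 5.1.** For each $I\subseteq[n]$, take the store saying that $X_i$ differs from every $Y_j$ if $i\in I$, and from every $Z_j$ otherwise. These $2^n$ stores form a complete set of answers.

Consider an exhaustive derivation. Only Splitting (R4) creates several successor nodes. There are no defined predicates, constraint atoms or disjunctive heads. So disjunctions come only from Factoring (R5) and Case analysis for equalities (R12). Each has two disjuncts, one containing $x=y$ and the other $x=y\to\mathit{false}$, where $x,y$ are variables of the query. Later substitutions preserve this form.

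The derivation is thus a binary tree of equality tests. The rules preserve equivalence for fixed values of the query variables. So a solution $\sigma$, with the abducibles interpreted as $Q_n\sigma$, satisfies the leaf whose tests it passes. That leaf is successful, and $\sigma$ satisfies its answer, which consists of equalities and disequalities between variables of the query.

Let $M\subseteq[n^2/4]$ have size $n/4$. We walk down the tree, building a matching on the variables. A test is *fresh* if it compares two distinct, currently unmatched variables that have not been compared before. At the $i$-th fresh test, we match the two variables if $i\in M$. At every test, we then take the branch $x=y$ iff $x$ and $y$ are the same variable or are matched to each other.

Let $\sigma$ identify exactly the pairs of the final matching. No three variables coincide, so it is a solution. A pair once declared different is never matched later, so $\sigma$ passes all the tests of the walk. The walk therefore ends in a successful node, with some answer $C$.

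At most $n/2$ variables are matched. Select $n/2$ unmatched variables of each of the three kinds. Suppose that, for some selected $X_i,Y_j,Z_l$, none of the three pairs was tested. Modifying $\sigma$ to identify any one of these pairs gives a solution that passes the same tests, and so satisfies $C$. Hence $C$ contains no disequality between them. Identifying all three preserves the equalities satisfied by $\sigma$ and breaks no disequality of $C$. This gives an instance of $C$ that violates the denial, which is impossible.

So each of the $(n/2)^3$ selected triples contains a tested pair. A pair lies in at most $n/2$ triples, so at least $n^2/4$ pairs of unmatched variables were tested. The first test of each such pair was fresh. Every walk therefore meets at least $n^2/4$ fresh tests, and different sets $M$ lead to different leaves. The number of successful nodes is at least
$$\binom{n^2/4}{n/4}\ \ge\ n^{n/4}.\qquad∎$$
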